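# ERROR BOUNDS FOR INTEGRATION OF SGN F, F SMOOTH, AND THE ADVANTAGE OF CLUSTERED NODES IN DIMENSION FOUR AND ABOVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The integral of sgn F over the d-dimensional torus is to be estimated by a weighted sum of n of its values. Here F ranges over a sufficiently large ball of $C^\gamma$, its gradient is bounded below near its zero set, and $\gamma>\max(2,d-1)$. We construct equal-weight rules with worst-case error $n^{-\rho+o(1)}$, for an explicit $\rho=\rho(d,\gamma)$. When d is within 1 of a power of 2, no rule with real weights has a better exponent. For example, $\rho=(5\gamma-7)/(8\gamma-8)$ for d = 4 and $\rho=(3\gamma-5)/(5\gamma-6)$ for d = 5. In the remaining dimensions the exponents of our upper and lower bounds differ by $O_d(\gamma^{-2})$. For every $d\ge4$, equal-weight rules whose nodes are separated by a constant times $n^{-1/d}$ have a strictly worse exponent than our rules, whose nodes form a random Cantor set.

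## 1. Introduction.

Karr and Serfling (1981) treat the recovery of a function from signs as a problem of numerical integration. In their Section 4 the integrand is a sign function which jumps across an unknown curve. The Koksma-Hlawka inequality does not apply to it, and the bound they obtain from K quasi-random points, $O((\log K/K)^{1/2})$, is no better than the Monte Carlo rate. This raises the question of how much a designed point set can gain on a sign function. We study it for a jump across a $C^\gamma$ hypersurface of unknown position and orientation in d dimensions.

The two ends of the scale are classical. For convex sets the best error is $n^{-2/(d+1)}$ up to logarithms (Schmidt (1975), Stute (1977), Beck (1988)); see Drmota (1993) for smooth convex sets. For balls it is $n^{-1/2-1/(2d)}$ up to logarithms (Beck and Chen (1987)), and He and Wang (2015) obtain essentially this root mean square rate for a fixed discontinuous integrand. For $\gamma\le d-1$, independent random points are already optimal up to logarithms (see Dudley (1999)). Thus $\gamma>d-1$ is the range in which design can improve the exponent, and we know of no published determination of the exponent there.

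Our main finding, for $\gamma>\max(2,d-1)$, concerns $d\ge4$. In these dimensions it pays to leave most of the torus empty at small scales. Nodes concentrated on a Cantor-like set, whose local dimension decreases in about $\log_2 d$ steps, beat every well-separated equal-weight rule by a power of n. They attain the optimal exponent whenever d is within 1 of a power of 2.

Section 2 states the results. Section 3 proves an $L^1$ inequality for waves in the plane, from which Section 4 derives the lower bounds. Section 5 contains the construction, and Section 6 some remarks.

## 2. Formulation of the problem.

Fix $d\ge2$ and $\gamma>\max(2,d-1)$. Let $\mathcal F$ consist of the real functions F on $\mathbb T^d$ with
$$\|F\|_{C^\gamma}\le M,\qquad |F|+|\nabla F|\ge1,$$
where M is fixed and at least a constant $M_0(d,\gamma)$. Put sgn 0 = −1 and define
$$\Delta_n=\inf_{x_i\in\mathbb T^d,\ c_i\in\mathbb R}\ \sup_{F\in\mathcal F}\Big|\sum_{i=1}^nc_i\operatorname{sgn}F(x_i)-\int\operatorname{sgn}F\Big|.$$
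Let $\Delta_n^*$ be the same quantity with all $c_i=1/n$. Since $1\in\mathcal F$, replacing sgn F by the indicator of $\{F>0\}$ changes errors by a bounded factor, and we do so.

Write $y=1/\gamma$, $q=1-y$, and
$$\sigma_0=0,\qquad\sigma_{j+1}=\tfrac12(d+1+q\sigma_j),\qquad\beta_j=2^{j-1}\big(d+1-(d-1)y-\sigma_j\big).$$
Let J be the least index with $\sigma_J\ge d-1$, and put
$$\beta=\beta_J,\qquad\rho=\frac{\beta}{2\beta-1+(d-1)y}.\tag{2.1}$$
For d = 2, 3, 4, 5, the exponent ρ equals
$$\frac{3\gamma-2}{4\gamma-2},\qquad\frac{2\gamma-2}{3\gamma-2},\qquad\frac{5\gamma-7}{8\gamma-8},\qquad\frac{3\gamma-5}{5\gamma-6}.$$
Let $\rho_1$ be given by (2.1) with $\beta_1$ in place of β.

**THEOREM 2.1.** *Under the above assumptions, as $n\to\infty$:*

*(a) $\Delta_n\le\Delta_n^*\le n^{-\rho+o(1)}$.*

*(b) If d is within 1 of a power of 2, then $\Delta_n\ge n^{-\rho-o(1)}$.*

*(c) For every d, $\Delta_n\ge n^{-\rho-C_d\gamma^{-2}-o(1)}$.*

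*(d) For fixed c > 0, an equal-weight rule with nodes at mutual distance at least $cn^{-1/d}$ has worst-case error at least $n^{-\rho_1-o(1)}$. If $d\ge4$, then $\rho_1<\rho$.*

The recursion gives $\beta_{j+1}-\beta_j=2^{j-1}y(\sigma_j-d+1)$. Hence $\beta<\beta_1$ for $d\ge4$, which is the last assertion of (d). It also gives, as $\gamma\to\infty$,
$$2\beta=d+1-\kappa y+O_d(y^2),\qquad\kappa=d-1+\sum_{j\ge1}(d+1-2^j)_+.\tag{2.2}$$
So in every dimension the optimal exponent is
$$\frac12+\frac1{2d}-\frac{d^2-1-\kappa}{2d^2\gamma}+O_d(\gamma^{-2}).$$

The construction is governed by $\vartheta=2\beta/(d+1)$ and
$$z(x)=\sum_{j<J}2^{-j-1}\big((d+1)q^jx-2\beta\big)_+,\qquad0\le x\le1.$$

**LEMMA 2.1.** *(i) $q^J\le\vartheta<q^{J-1}$ and z vanishes on $[0,\vartheta]$. Also $z'<d$ on [0,1] and $z'<d-1$ on [0,q]. Moreover*
$$2z(x)-z(qx)=(d+1)x-2\beta\quad(\vartheta\le x\le1),\qquad d-z(1)=2\beta-1+(d-1)y.\tag{2.3}$$
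*(ii) $\beta\ge1$. If d = 3, then $y\le\vartheta$. If $d\ge4$, then $y\le\vartheta\min(q,3/4)$.*

PROOF. We have $\sigma_j=(d+1)(1-(q/2)^j)/(1+y)$. Hence $\sigma_j>d-1$ once $2^j\ge d+1$, and
$$2\beta=(d+1)q^J+2^Jy(\sigma_J-d+1)=(d+1)q^{J-1}+2^Jy(\sigma_{J-1}-d+1).$$
This locates ϑ. The slope of z is at most $\sigma_J<d$, and at most $\sigma_{J-1}$ on [0,q]. Substitution gives (2.3).

For $d\le3$ we have $\beta=(d+1)/2-(d-1)y$, and for d = 4 we have $\vartheta=1-7y/5$; in these cases (ii) is immediate. For $d\ge5$ we have $J\le d-2$, so $\vartheta\ge(1-1/(d-1))^{d-2}>1/3$, while $y<1/4$. //

The spectrum of a function is the support of its Fourier transform. We write $X\lesssim Y$ for $X\le CY$.

## 3. An inequality in $L^1$.

Let $W_a$ be the Fourier multiplier $\exp(2\pi iak^2/\eta)$ in the frequency variables $(k,\eta)\in\mathbb R^2$. Fix a smooth compactly supported $\chi\ge0$ whose integer translates sum to 1. For $v\in w\mathbb Z$ let $P_{v,w}$ be the multiplier $\chi((k/\eta-v)/w)$.

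**THEOREM 3.1.** *Let $g\in L^1(\mathbb R^2)$ have spectrum in $\{C^{-1}\le\eta\le C,\ |k|\le C\eta\}$. If $R\ge2$ and $C^{-1}R^{-1/2}\le\theta\le1$, then for each ε > 0*
$$\Big\|\Big(\sum_v|P_{v,\theta}g|^2\Big)^{1/2}\Big\|_1\lesssim_\varepsilon R^{\varepsilon}\cdot\frac1R\int_R^{2R}\|W_ag\|_1\,da.$$

For exponents $4/3\le p\le2$, inequalities of this kind follow by duality from the square function estimate of Guth, Wang and Zhang (2020). That argument does not reach p = 1, and we use Jensen's inequality for analytic functions instead. The comparison of consecutive scales below adapts their overlap count and the high-low method of Guth, Maldague and Wang (2024). The level set argument is modelled on Burkholder and Gundy (1970).

For a slope v, use in $\mathbb R^2\times\mathbb R$ the frame
$$e_1=(-2v,v^2,1),\qquad e_2=(1,-v,0),\qquad e_3=(0,1,0).$$
A frequency $(k,\eta,\alpha)$ pairs with these vectors to give $p(v)$, $-p'(v)/2$ and $p''/2$, where $p(v)=\alpha-2vk+v^2\eta$. The following lemma is a form of the Nikodym estimate of Mockenhaupt, Seeger and Sogge (1992).

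**LEMMA 3.1.** *Fix $T_1,T_2,T_3\ge0$ and O(R) slopes v. Let $\mathcal Mf$ be the maximum over v of the averages of |f| over the centered boxes $\{\sum t_ie_i:|t_i|\le T_i\}$. Then*
$$\|\mathcal Mf\|_2\lesssim\log R\,\|f\|_2,\qquad\|\mathcal Mf(\cdot,0)\|_{L^2(\mathbb R^2)}\lesssim T_1^{-1/2}\log R\,\|f\|_2.$$

PROOF. Dominate the averages by Gaussian ones. At each frequency their multipliers $m_v$ have total variation O(1) in v. Order the slopes and split them dyadically. The maximum is then bounded by $O(\log R)$ square sums of differences $m_v-m_{v'}$, each taken over disjoint intervals. Plancherel's theorem gives the first bound. For the second, first apply the Cauchy-Schwarz inequality in α, using $\int|m_v|\,d\alpha\lesssim1/T_1$. //

PROOF OF THEOREM 3.1. Let $1/(2\varepsilon)$ be a large integer, let R be large, and put $K=R^\varepsilon$, $L=R^{\varepsilon^2}$. We prove the bound with $K^C$ in place of $R^\varepsilon$, where C is absolute. "Negligible" means smaller than any fixed power of 1/R.

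Take a partition of unity $\sum\varphi_i^2=1$ by translates of a Schwartz function with spectrum in a ball of radius $R^{-10}$. The commutators with $W_a$ have total $L^1$ error $O(R^{-6}\|g\|_1)$, and $\|g\|_1\lesssim R^2\|W_ag\|_1$. We may therefore treat $\varphi_i^2g/\|\varphi_ig\|_1$ in place of g, and allow an additive error $O(R^{-4})$. After a translation, $u(x,a)=W_ag(x)$ is then bounded, and decays rapidly for $|x|>R^{11}$. Negligible errors are omitted below.

The caps of level j are the pairs $\tau=(v,w)$ with $w=K^{-j}$. The last level $j_*$ has $w=K^5R^{-1/2}$. Put $u_\tau=P_{v,w}u$ and
$$B_\tau=\Big\{\sum t_ie_i:|t_1|\le w^{-2},\ |t_2|\le K^{12}/w,\ |t_3|\le K^{12}\Big\}.$$
Let $I_j$ be the interval [R,2R] shortened by $(j+1)R/K$ at each end. For $P\in\mathbb R^2\times I_0$ put
$$u^*(P)=\max_\tau\ \sup_{P+KB_\tau}|u_\tau|,$$
the maximum being over all levels.

*Step 1. The maximal function.* On the spectrum of u we have $p(v)=(k-v\eta)^2/\eta\ge0$. Hence $t\mapsto u(P+te_1)$ extends to a bounded analytic function on the upper half-plane. Its value U(P) at $t=iw^{-2}$ is obtained from u by the multiplier $\exp(-2\pi(k-v\eta)^2/(w^2\eta))$.

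By Jensen's inequality, $\log|U(P)|$ is at most the Poisson average of log |u| along this line. The Poisson kernel has mass O(1/K) outside $|t|\le Kw^{-2}$, and u is bounded. Thus $|U(P)|^{1/2}\lesssim X^{1-O(1/K)}$, where X is K times the mean of $|u|^{1/2}$ over that segment. Up to a negligible term, $X^{1-O(1/K)}\lesssim X$.

At each time, $u_\tau$ is the convolution of U with a rapidly decreasing kernel on the scale $w^{-1}\times1$ in the directions $e_2,e_3$. Also U has spectrum in $|k-v\eta|\le Kw$, up to a negligible error. A function V with spectrum in the unit cube satisfies $|V(0)|^{1/2}\lesssim_A\int|V|^{1/2}(1+|x|)^{-A}$ for every A (Triebel (1983), Section 1.3). Rescaling this inequality gives
$$\sup_{P+KB_\tau}|u_\tau|\lesssim K^C\big(\text{mean of }|u|^{1/2}\text{ over }P+K^3B_\tau\big)^2.$$
These boxes lie over [R,2R]. Lemma 3.1 yields
$$\|u^*\|_1\lesssim K^C\int_R^{2R}\|W_ag\|_1\,da.\tag{3.1}$$

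*Step 2. Passing to smaller caps.* Fix $\lambda\ge R^{-50}$ and let $\Omega_0=\{u^*>\lambda\}$. Let $\Omega_{j+1}$ consist of the $P\in\mathbb R^2\times I_{j+1}$ for which either $P\in\Omega_0$, or $\Omega_j$ has density above $L^{-4}$ in $P+3LB_\tau$ for some τ of level j. Lemma 3.1 gives $|\Omega_{j+1}|\lesssim|\Omega_0|+L^9|\Omega_j|$. Hence $|\Omega_j|\lesssim K^9|\Omega_0|$ for $j\le j_*+1$. Put
$$H_j=(\mathbb R^2\times I_j)\setminus\Omega_j,\qquad\mathcal E_j=\int_{H_j}\sum_{\tau\text{ of level }j}|u_\tau|^2.$$

For τ of level j, let $\varphi_\tau$ be a positive Schwartz probability density adapted to $B_\tau$, with spectrum in the dual box. Put
$$f_\tau=|u_\tau|^2\,(1_{H_{j+1}+2B_\tau}*\varphi_\tau),\qquad E=\sum_\tau\int f_\tau.$$
The second factor of $f_\tau$ is at most 1, is bounded below on $H_{j+1}+B_\tau$, and is negligible off $H_{j+1}+LB_\tau$. On the latter set $|u_\tau|\le\lambda$. The spectrum of $f_\tau$ lies in $|p(v)|\le Cw^2$.

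Choose an even Schwartz kernel $\psi_\tau$ adapted to $B_\tau$ whose transform equals 1 on
$$\{|p(v)|\le Cw^2,\ |p'(v)|\le w/K^{12},\ |p''|\le K^{-12}\}.$$
On $H_{j+1}+LB_\tau$ we have $|1_{\Omega_j}*\psi_\tau|\lesssim L^{-1}$. Therefore $\sum_\tau\int_{\Omega_j}f_\tau*\psi_\tau\le E/2$.

On the spectrum of $f_\tau-f_\tau*\psi_\tau$, we have $|p(v)|\le Cw^2$ and either $|p'(v)|\ge w/K^{12}$ or $|p''|\ge K^{-12}$. Since p is quadratic, a given frequency satisfies this for $O(K^{12})$ slopes $v\in w\mathbb Z$. Since also $\sum\|f_\tau\|_2^2\le\lambda^2E$, Plancherel's theorem gives
$$E\le\mathcal E_j+E/2+CK^6\lambda|\Omega_j|^{1/2}E^{1/2}.$$
Thus $E\lesssim\mathcal E_j+K^{12}\lambda^2|\Omega_j|$.

A function $u_{\tau'}$ of level j + 1 is the sum of its multiplier applied to O(1) functions $u_\tau$ of level j. The kernel of this multiplier is negligible outside the section $t_1=0$ of $B_\tau$. So on $H_{j+1}$ we may first restrict $u_\tau$ to $H_{j+1}+B_\tau$, and Plancherel's theorem gives $\mathcal E_{j+1}\lesssim E$. There are $O_\varepsilon(1)$ levels. With $H=H_{j_*+1}$ we obtain
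$$\sum_{\tau\text{ of level }j_*}\int_{H+B_\tau}|u_\tau|^2\lesssim K^C\int\min(u^*,\lambda)^2.\tag{3.6}$$

*Step 3. Returning to a = 0.* Let Ω be the set of x such that, for some τ of level $j_*$, the ray $(x,0)+ae_1$ lies in $\Omega_{j_*+1}$ for half of the times $a\in I_{j_*+1}$. Lemma 3.1 gives $|\Omega|\lesssim K^CR^{-1}|\Omega_0|$.

Let $D_\tau$ be the section $t_1=0$ of $\frac12B_\tau$, and let $g_\tau=P_{v,w}g$. For $R\le a\le2R$, the kernel which recovers $g_\tau(x)$ from $u_\tau(\cdot,a)$ is O(w). It is concentrated on the scale $Rw\times Rw^2=K^{10}w^{-1}\times K^{10}$ about $(x,0)+ae_1$. So $|g_\tau(x)|^2$ is at most $K^C$ times the mean of $|u_\tau|^2$ over $(x,0)+ae_1+D_\tau$. If $x\in\Omega^c+D_\tau$, this set lies in $H+B_\tau$ for a set of times of measure at least R/4. Hence
$$\int_{\Omega^c+D_\tau}|g_\tau|^2\lesssim K^CR^{-1}\int_{H+B_\tau}|u_\tau|^2.$$

Finally, $P_{v',\theta}g=\sum_\tau P_{v',\theta}g_\tau$. After a smooth cutoff to the spectrum of $g_\tau$, the kernel of $P_{v',\theta}$ is negligible outside $D_\tau$. Let S be the square function of the theorem. By Plancherel's theorem, $\int_{\Omega^c}S^2\lesssim\sum_\tau\int_{\Omega^c+D_\tau}|g_\tau|^2$. With (3.6) this gives
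$$|\{S>\lambda\}|\lesssim K^CR^{-1}\lambda^{-2}\int\min(u^*,\lambda)^2.$$
Integrate over $\lambda\ge R^{-50}$ and use (3.1). Smaller values of S contribute $O(R^{-20})$. //

## 4. Lower bounds.

The lower bounds come from testing a rule on empty boxes of a prescribed shape. Given $1=\alpha_1\ge\dots\ge\alpha_d\ge1/2$, put
$$\zeta(x)=\sum_{i\ge2}(x-\alpha_i)_+,\qquad\Phi(x)=(d+1)x-2\zeta(x)+\zeta(qx).$$

**THEOREM 4.1.** *$\Delta_n\ge n^{-r-o(1)}$, where $r=\max_{[0,1]}\Phi\,\big/\,(2\sum_i\alpha_i)$.*

In this section $X\lessapprox Y$ means $X\le n^{o(1)}Y$. Let ν be the rule minus Lebesgue measure, and let $\delta\le1$ be its worst-case error. Testing on translated balls of a suitable radius gives
$$|\hat\nu(\omega)|\lesssim\delta(1+|\omega|)^{(d+1)/2}.\tag{4.1}$$

Split the nonzero frequencies smoothly into 2d cones about the coordinate half-axes, and into dyadic shells. In a given cone write the frequency as $(k,\eta)\in\mathbb R^{d-1}\times\mathbb R$, with $|k|\le C\eta$, and call $k/\eta$ its slope. Let $\nu_\xi$ be the piece of ν with $\eta\asymp\xi$, and put $h=\xi^{-y}$. We use only $\xi\le n^C$.

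**LEMMA 4.1.** *In any orthonormal frame, tile the space of slopes by boxes π with sides $w_i$, where $\xi^{-1/2}\lesssim w_i\le h$. Let $P_\pi$ be the product multipliers formed from χ. Then*
$$\sum_\pi\|P_\pi\nu_\xi\|_1\lessapprox\delta\,\xi^{(d+1)/2}\prod_i(h/w_i)^{1/2}.$$

PROOF. For $\xi\le n^\varepsilon$, (4.1) gives the bound with a loss $n^{O(\varepsilon)}$. Assume $\xi>n^\varepsilon$.

Fix a small c > 0 and $a_1,\dots,a_{d-1}\in[c,2c]$. Take a smooth domain whose boundary contains the part of the paraboloid $s=\mp\sum t_i^2/(4a_i)$ on which the normal has slope O(1). For each slope v of a grid of mesh comparable to h, choose a bump $b_v(t)$ of width O(h), equal to 1 within Ch of the point with normal slope v. Let $L_v$ be the region swept out when the paraboloid is raised by $c'b_v/\xi$, where c′ is small.

Since $h^\gamma=1/\xi$, we may raise it on any family of bumps with disjoint supports, and translate the result, without leaving our class of sets. Separating the bumps into O(1) such families, and then by the sign of ν, we get
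$$\sum_v|\nu(x+L_v)|\lesssim\delta\qquad\text{for all }x.$$

Consider the transform of $1_{L_v}$ at frequencies with $\eta\asymp\xi$ and slope within O(h) of v. After integration in s it is an oscillatory integral with quadratic phase, whose amplitude is constant within distance h of the stationary point. It therefore equals the complete Fresnel integral, up to an error smaller than any power of $\xi h^2=\xi^{1-2y}$. With the appropriate sign for the paraboloid, the relevant multiplier is thus $\exp(2\pi i\sum a_ik_i^2/\eta)$ times a smooth nonvanishing function of η of size $\xi^{-(d+1)/2}$.

Divide out the latter factor, use (4.1) for the error, and integrate over x. With $P_v$ a smooth partition into slope cubes of side comparable to h, and $W_a$ the exponential multiplier,
$$\sum_v\|W_aP_v\nu_\xi\|_1\lesssim\delta\xi^{(d+1)/2}.\tag{4.2}$$

For each v, shear the slope v to 0, and rescale k by ξh and η by ξ. Each $a_i$ then ranges over [R,2R] with $R=c\xi h^2$. Apply Theorem 3.1 and the Cauchy-Schwarz inequality in the planes $(t_i,s)$, one after another, using Fubini's theorem. The theorem extends to periodic functions on multiplying by a widely dilated band-limited cutoff and passing to the limit. The i-th application costs $n^{o(1)}(h/w_i)^{1/2}$ and an average over $a_i$. Now sum over v and use (4.2). //

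PROOF OF THEOREM 4.1. Choose A with $A^{\sum\alpha_i}=2\cdot4^dn$. For T in a compact neighborhood of the identity in $SL_d(\mathbb R)$, let $C_T=T^{-\top}\prod_i[-A^{-\alpha_i},A^{-\alpha_i}]$. The complement of the sets $x_i+2C_T$ has measure at least 1/2. Convolve its indicator with a smooth probability density adapted to and supported in $C_T$.

The result $\psi_T$ lies in [0,1], vanishes at the nodes, and has integral at least 1/2. Thus $|\langle\nu,\psi_T\rangle|\ge1/2$. Its Fourier coefficients are negligible outside $T\prod_i[-n^\varepsilon A^{\alpha_i},n^\varepsilon A^{\alpha_i}]$.

Fix a cone and $\xi\lesssim n^\varepsilon A$, and put $s_i=\min(1,n^\varepsilon A^{\alpha_i}/\xi)$. Consider the frequencies in the last box with $\eta\asymp\xi$ and slope O(1). Their slopes lie in the section η = 1 of a centered ellipsoid with semiaxes comparable to $s_1\asymp1,s_2,\dots,s_d$.

If this section is nonempty, the ellipsoid has width $\gtrsim1$ in η, so its central section has volume $\lesssim s_2\cdots s_d$. By interlacing, the semiaxes of the central section are $\gtrsim s_2,\dots,s_d$, and hence are comparable to these numbers. So the slopes lie in a box $\Pi_T$ with sides $O(s_2),\dots,O(s_d)$.

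Tile the space of slopes by boxes π parallel to $\Pi_T$ with sides $\min(h,s_i)$. These sides are $\gtrsim\xi^{-1/2}$ because $\alpha_i\ge1/2$. Let $S_v$ be the shear $(k,\eta)\mapsto(k+v\eta,\eta)$, $|v|\le1$. Then $|\langle\nu_\xi,\psi_{S_vT}\rangle|$ is bounded by the sum of $\|P_\pi\nu_\xi\|_1$ over the π adjacent to $v+\Pi_T$. Each π occurs for a set of v of measure $O(s_2\cdots s_d)$. By Lemma 4.1,
$$\int_{|v|\le1}|\langle\nu_\xi,\psi_{S_vT}\rangle|\,dv\lessapprox\delta\xi^{(d+1)/2}\prod_{i\ge2}s_i\max(1,h/s_i)^{1/2}\lessapprox\delta\,n^{O(\varepsilon)}A^{\max\Phi/2}.$$
For the last step write $\xi=A^x$.

Haar measure is invariant under $T\mapsto S_vT$. Enlarging the compact neighborhood, we get the same bound for the Haar average of $|\langle\nu_\xi,\psi_T\rangle|$. Sum over the cones and the $O(\log n)$ shells. The zero frequency contributes at most δ. Hence $1\lessapprox\delta n^{O(\varepsilon)}A^{\max\Phi/2}$. //

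When $\alpha_2\le q$, we have
$$\Phi(1)=d+1-(d-1)y-\zeta(1),\qquad\sum\alpha_i=d-\zeta(1)=\Phi(1)-1+(d-1)y.\tag{4.3}$$

PROOF OF THEOREM 2.1(b). Let $|d-2^l|\le1$, with l = 1 when $d\le3$. Define
$$H_j=d-2^{j-1},\qquad L_j=d+1-2^j\ \ (j<l),\qquad L_l=0,$$
$$M_1=d-1,\qquad M_{j+1}=(2M_j-d-1)/q.$$
Since $2H_j-d-1=H_{j+1}-1$ and $yH_{j+1}\le1$, induction gives $d+1-2^j\le M_j\le H_j$ for $j\le l$. In particular $0\le M_l\le H_l\le(d+1)/2=\sigma_1$. Running the recursion backwards gives $\sigma_{l-1}\le d-1\le\sigma_l$, and so $\beta=\beta_l$.

Let ζ vanish on $[0,q^l]$. On $[q^j,q^{j-1}]$ let it have slope $L_j$ up to a point $c_j$ and slope $H_j$ thereafter, with mean slope $M_j$. It is convex, has integer slopes, and ends with slope d − 1. It therefore defines exponents $\alpha_2,\dots,\alpha_d\le q$. We have $\alpha_d\ge q^l\ge1/2$ unless d = 4, in which case $\alpha_4=q-y/2\ge1/2$.

The recursion for $M_j$ says that $\Phi(1)=\Phi(q)=\dots=\Phi(q^{l-1})$. On $[0,q^{l-1}]$ we have $\Phi'\ge d+1-2H_l\ge0$. For j < l, Φ is convex on each of $[q^j,c_j]$ and $[c_j,q^{j-1}]$, so only $\Phi(c_j)$ needs checking.

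- If $qc_j\le c_{j+1}$, then $\Phi'=d+1-2L_j+qL_{j+1}\le0$ on the first interval.
- Otherwise $\Phi'=d+1-2H_j+qH_{j+1}=1-yH_{j+1}\ge0$ on the second.

Hence $\max\Phi=\Phi(1)$. Finally,
$$\zeta(1)=\sum_{j<l}2^{-j-1}\big((d+1)q^j-\Phi(1)\big)=\sigma_l-(1-2^{-l})\Phi(1).$$
With (4.3) this gives $\Phi(1)=2\beta_l$ and r = ρ. //

PROOF OF THEOREM 2.1(c). For large γ, give ζ the slope $(d+1-2^j)_+$ on $[q^j,q^{j-1}]$. Then $\Phi'\ge-dy$ everywhere, and $\Phi'\ge0$ outside an interval of length $O_d(y)$. So $\max\Phi=\Phi(1)+O_d(y^2)$. By (2.2) and (4.3), $\Phi(1)=2\beta+O_d(y^2)$, whence $r=\rho+O_d(y^2)$. For bounded γ take all $\alpha_i=1$ and enlarge $C_d$. //

PROOF OF THEOREM 2.1(d). Choose ξ so that $V=\xi^dh^{d-1}\asymp An$, where A is a large constant. Use the slope cubes of side h, centered at v, on which the cutoff to the cone is bounded below. The kernel of the nonnegative multiplier $\nu\mapsto P_v\nu_\xi$ is comparable to V at the origin, and is $O(V\omega_v)$, where
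$$\omega_v(t,s)=(1+\xi h|t|)^{-2d}(1+\xi|s+v\cdot t|)^{-2d}.$$
The mean of $\omega_v(x)$ over v is $\lesssim(\xi|x|)^{-1}(1+\xi h|x|)^{-d}$. This function decreases in |x| and has integral O(1/V).

By separation, the mean over v of $\sum_{j\ne i}\omega_v(x_i-x_j)$, periodic copies included, is $O(n/V)=O(1/A)$. For half of the pairs (i,v) the sum itself is therefore O(1/A). For these pairs $|P_v\nu_\xi(x_i)|\gtrsim V/n$, and for fixed v these nodes lie in distinct cells of volume 1/V dual to the spectrum.

The Plancherel-Pólya inequality now gives $\sum_v\|P_v\nu_\xi\|_1\gtrsim h^{1-d}$. By Lemma 4.1, $\xi^{-\beta_1}\lessapprox\delta$. Since $n\asymp\xi^{2\beta_1-1+(d-1)y}$, the result follows. //

## 5. Construction of the nodes.

Fix a large integer m, and let the integer b tend to infinity. Constants may depend on m. In this section $X\lessapprox Y$ means $X\lesssim b^{C\log m}Y$, with C depending only on d and γ.

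**THEOREM 5.1.** *There is an equal-weight rule with $n=b^{m(d-z(1))+O(1)}$ nodes whose worst-case error is $\lessapprox b^{-m\beta}$.*

This implies Theorem 2.1(a). By (2.3), the error is $n^{-\rho+O(m^{-1}\log m)}$. The sizes for consecutive b will have bounded ratio, so any n is a sum of $O(\log n)$ such sizes and a bounded remainder. Take the union of the corresponding node sets, and then let m grow.

The nodes will integrate well across surfaces whose normals avoid a sparse set of directions. We first change variables so that no surface of the class can linger in any one direction.

**LEMMA 5.1.** *Let $r=b^{-\lceil ym\rceil}$. There is a volume-preserving diffeomorphism Ψ of $\mathbb T^d$, with $\nabla\Psi=I+O(1/b)$ and $|\nabla^k\Psi|\lessapprox r^{2-k}$ for $2\le k\le d$, having the following property. For $F\in\mathcal F$, $r\le h\le1$ and any unit vector v, the part of $\{F\circ\Psi=0\}$ with normal within h of v is covered by $\lessapprox1$ balls of radius h.*

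PROOF. Put $r_i=b^{-i}$. For $2\le i\le\lceil ym\rceil$, let $\Psi_i$ be the time-one flow of
$$V_i(x)=br_i\sum_Q\chi_0(|x-x_Q|/r_i)\,B_Q(x-x_Q).$$
Here Q runs over the grid cubes of side $r_i$, with centers $x_Q$. The cutoff $\chi_0$ makes the term for Q linear on Q. The $B_Q$ are independent and uniform in the unit ball of antisymmetric matrices. The field is divergence free, and
$$\Psi_i(x)=x+O(br_i^2),\qquad\nabla\Psi_i=I+\nabla V_i+O(r_i),\qquad\nabla V_i=O(r_{i-1}).$$
Let $G_0=G_1=F$ and $G_i=G_{i-1}\circ\Psi_i$, and let $\mathbf n_i=\nabla G_i/|\nabla G_i|$. Near the zero set, $\mathbf n_i$ has Lipschitz constant O(b). Take $\Psi=\Psi_2\circ\Psi_3\circ\cdots$; the derivative bounds follow from the chain rule.

Let $N_i$ be the maximum over F and v of the number of grid cubes of side $r_{i+1}$ meeting
$$Z_i=\{|G_i|\le r_{i+1},\ |\mathbf n_i-v|\le r_i\}.$$
Enlarging both tolerances by a constant factor changes this bound by a constant factor. For $i'<i$, the set $Z_i$ lies in such an enlargement of $Z_{i'}$.

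Fix the earlier maps, F and v. Then $Z_i$ lies in $O(N_{i-1})$ cubes Q of side $r_i$. In each, only $O(b^{d-1})$ subcubes of side $r_{i+1}$ are eligible, namely those near $\{G_{i-1}=0\}$. At the center of such a subcube,
$$\nabla G_i=(I+\nabla V_i^\top)\nabla G_{i-1}+O(r_i).$$
Given the other matrices, $B_Q$ perturbs the normal by a vector with bounded density on the scale $r_{i-1}$. So the subcube meets the enlarged $Z_i$ with probability $O(b^{1-d})$.

Color the cubes with O(1) colors so that cubes of one color do not interact. For each color, condition on the others and apply Chernoff's bound. For $t\ge1$, the total count is $O(N_{i-1}+b^{d-1}t)$ outside an event of probability $O(e^{-t})$.

To make this uniform in F and v, put $i'=\lceil(i+1)/(\gamma-1)\rceil-1$. As γ > 2, we have i′ < i for $i\ge i_0(\gamma)$. The relevant region lies in $O(N_{i'})$ cubes of side $r_{i'+1}$. On the image of each cube, a Taylor polynomial with rounded coefficients determines F and ∇F to within $O(r_{i+1})$.

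The cubes, the polynomials and a rounding of v form one of $\exp(O(N_{i'}\log b))$ descriptions. The set $Z_i$ for any pair (F,v) lies in the enlarged $Z_i$ of a representative pair with the same description. So $\Psi_i$ can be chosen with
$$N_i\lesssim N_{i-1}+b^dN_{i'}.$$
For $i<i_0$ we have trivially $N_i\le b^{O(1)}$. The map $i\mapsto i'$ reaches this range in $O(\log m)$ steps, so all $N_i\lessapprox1$. Finally, for $r_{i+1}<h\le r_i$, the set in the lemma lies in an enlargement of $Z_i$. //

Write $G=F\circ\Psi$ and $S=\{G=0\}$. It suffices to find nodes for the sets $\{G>0\}$ and then apply Ψ to them. We use a random Cantor set, analyzed as a martingale in the manner of Shmerkin and Suomala (2018), but with one random choice shared by many nodes.

Let Λ be the law of a vector with independent coordinates, each the sum of M′ independent terms cos θ, with θ uniform. For M′ large in terms of m, Λ has a compactly supported density with as many bounded derivatives as we need. Replace each cos θ by the d values $\cos(\theta+2\pi i/d)$, in all combinations. This gives a random multiset $\mathcal D$ of bounded size. Each of its elements has law Λ, and its uniform measure always has the same moments as Λ of degree below d.

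Call level j *splitting* if $\lfloor mz(j/m)/d\rfloor=\lfloor mz((j-1)/m)/d\rfloor$. For $j\le j_0=\lfloor\vartheta m\rfloor-1$, the vertices of level j of a tree are the points of $b^{-j}\mathbb Z^d$ modulo 1, with the usual ancestry. For $j_0<j\le m$, the children of a vertex at x are
$$x+b^{-j}a+b^{1-j}u,\qquad u\in\mathcal D_{j,Q}.$$
Here a runs over $\{0,\dots,b-1\}^d$ if j is splitting, and a = 0 otherwise. Also Q is the ancestor at level $j'=\lfloor qj\rfloor$, and the $\mathcal D_{j,Q}$ are independent copies of $\mathcal D$. The nodes are the vertices of level m, each displaced independently by $b^{-m}u$, with u of law Λ.

Since $z'<d$, every vertex of level j carries mass
$$w_j=b^{-dj+O(1)}E_j,\qquad E_j=b^{mz(j/m)}.$$
Thus n is as stated. Let $\mu_j$ be the expectation of the rule given the first j levels. Level $j_0+1$ is splitting, so by Poisson summation $\mu_{j_0}$ differs negligibly from Lebesgue measure.

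For a level $j>j_0$ write
$$\xi=b^j,\qquad h=\xi^{-y},\qquad\ell=b^{-j'}.$$
Then $1\le\xi\ell h<b$, $\xi\ell^2\le b^2$, and ℓ is much smaller than h. For a grid cube R of side about h, group the functions F by their rounded Taylor polynomials on Ψ(3R). There are $b^{O(m)}$ groups, and functions in one group differ there by $O(1/\xi)$.

**LEMMA 5.2.** *With probability tending to 1, for all j, R and F, the number of vertices of level j′ within O(ℓ) of $S\cap2R$ is $\lessapprox h^{d-1}\ell/w_{j'}$.*

PROOF. If $j'\le j_0+1$, this is a count of grid points. That covers $d\le3$, where $\vartheta\ge q$. Otherwise fix one representative of each group. Let $\mathfrak m_i$ be the mass of the vertices of level i within $C_0b^{-i}$ of $S\cap2R$. For $C_0$ large, the parents of these vertices are counted in $\mathfrak m_{i-1}$. Since $y\le\vartheta$, we have $\mathfrak m_{j_0}\lessapprox h^{d-1}b^{-j_0}$.

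Given the earlier levels, $\mathfrak m_i$ has mean $O(\mathfrak m_{i-1}/b)$. It is a sum of independent terms indexed by the ancestors at level $\lfloor qi\rfloor$. A vertex has $O(b^{d-1})$ children near S at a splitting level, and O(1) at any other level. Put $x=i/m\le q$ and $s=z(x)-z(qx)$. Each term is then $\lessapprox w_ib^{m(d-1)(yx-s/d)}$. This is $\lessapprox h^{d-1}b^{-i}$ provided that
$$z(qx)+s/d\le(d-1)(qx-y)\qquad(\vartheta\le x\le q).\tag{5.1}$$

We check (5.1) using Lemma 2.1.

- If $qx\le\vartheta$, the left side is at most $(d-1)(x-\vartheta)/d$, while $qx-y\ge q(x-\vartheta)$.
- If $qx>\vartheta$, the left side is at most $(d-1)(qx-\vartheta+y/d)$, while $y(1+1/d)\le\vartheta$.

Chernoff's bound now gives, for all representatives at once,
$$\mathfrak m_i\lesssim\mathfrak m_{i-1}/b+b^{O(1)}h^{d-1}b^{-i}.$$
Iterate up to i = j′. //

**LEMMA 5.3.** *With probability tending to 1, $|(\mu_j-\mu_{j-1})\{G>0\}|\lessapprox b^{-m\beta}$ for all $j_0<j\le m$ and all F.*

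PROOF. Condition on the levels before j. The quantity to be bounded is $\sum_QX_Q(F)$, where Q runs over the vertices of level j′. The $X_Q$ are independent and centered, and vanish unless Q is within O(ℓ) of S.

*Step 1. One vertex.* At the levels between j′ and j, all descendants of Q use the same random multisets. Hence
$$X_Q=w_{j'}\int U\,d(\lambda*\omega).$$
Here λ is a probability measure on a ball of radius O(ℓ), and is a convolution whose factors include the uniform digit measures of the splitting levels in (j′, j]. The measure ω is the uniform measure on $\mathcal D_{j,Q}$ minus Λ, scaled by b/ξ. The function U is the indicator of $\{G>0\}$ averaged over the later displacements, whose law is smooth on the scale 1/ξ and has support of diameter O(1/ξ).

Since ω annihilates polynomials of degree below d, Taylor's formula expresses $X_Q$ as a combination, with total weight $\lessapprox1$, of terms
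$$w_{j'}\,\xi^{1-d}\int\partial^\alpha T(x+u)\,d\lambda(x),\qquad|\alpha|=d-1,\quad T=\chi_Q\,\xi^{-1}\partial_iU.$$
Here $|u|\lesssim b/\xi$, and $\chi_Q$ is a cutoff on the scale ℓ which equals 1 near the support of λ. The weights do not depend on F.

Suppose that Q lies in R. Choose v, from a fixed h-net of the sphere, within O(bh) of the normals of S in 2R. The same v serves for a whole group. For a point $x^0$ of the representative surface near Q, put
$$H(\tau,s)=\xi\,G(x^0+\ell\tau+sv/\xi),\qquad\tau\perp v,\quad|\tau|\lesssim1,\quad|s|\lessapprox1.$$
Then $\partial_sH\asymp1$, and the derivatives of H up to order d − 1 are $\lessapprox1$. For first derivatives this follows from $\xi\ell h<b$, and for second derivatives from $\xi\ell^2\le b^2$. Higher ones occur only for $d\ge4$, and then $\ell\lessapprox r$ by Lemma 2.1(ii).

So S is a graph $s=g(\tau)$ with $\|g\|_{C^{d-1}}\lessapprox1$. Integrating first in the direction v shows that T is an average of smooth functions of $g(\tau+\tau')-s$ over small shifts τ′. Consequently T is supported in a slab of volume $\lessapprox\ell^{d-1}/\xi$, and its derivatives orthogonal to v of order $k\le d-1$ are $\lessapprox\ell^{-k}$. With $k_\perp$ the component of a frequency k orthogonal to v,
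$$|\hat T(k)|\lessapprox\ell^{d-1}\xi^{-1}(1+\ell|k_\perp|)^{1-d}.$$
Also $\hat T$ is negligible for $|k|>b\xi$. Let $\lambda_0$ be the convolution of the digit measures alone, so that $|\hat\lambda|\le|\hat\lambda_0|$. Up to a negligible term,
$$|X_Q|\lessapprox w_{j'}hY(v),\qquad Y(v)=\ell^d\int_{|k|\le b\xi}|\hat\lambda_0(k)|\,\frac{(|k|/\xi)^{d-1}}{(1+\ell|k_\perp|)^{d-1}}\,dk.\tag{5.2}$$

For each k, the sum of the last fraction over the net is $\lessapprox1$. In one coordinate, the transform of the digit measure at level i is $O(1/(1+t))$, where t is the distance from 0, modulo b, of the (i−1)-st base b digit of the frequency. Averaging over the digits gives a factor $O(b^{-1}\log b)$ per coordinate and splitting level. Hence
$$\sum_vY(v)\lessapprox\ell^d\int_{|k|\le b\xi}|\hat\lambda_0|\lessapprox E_j/E_{j'}.\tag{5.3}$$

*Step 2. One cube.* For $F,\tilde F$ in one group, we claim that
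$$|X_Q(F)-X_Q(\tilde F)|\lessapprox w_{j'}hY(v)\big(\xi\|F-\tilde F\|+\xi\ell^\gamma\big),\tag{5.4}$$
the norm being the supremum on Ψ(3R).

Step 1 applies to differences, with the extra factor $\|g-\tilde g\|_{C^{d-1}}$. If one of the two functions is a polynomial, its $\partial_sH$ has $C^{d-1}$ norm $\lessapprox1$; for d = 3 this uses $\ell^2\lessapprox r$. The identity
$$(\tilde g-g)\int_0^1\partial_sH\big(\tau,g+t(\tilde g-g)\big)\,dt=(H-\tilde H)(\tau,\tilde g)$$
then gives $\|g-\tilde g\|_{C^{d-1}}\lessapprox\|H-\tilde H\|_{C^{d-1}}$. Now pass from F to $\tilde F$ through their Taylor polynomials at $\Psi(x^0)$. At each of the three steps, the k-th derivatives of the difference are $O(\ell^{-k}(\|F-\tilde F\|+\ell^\gamma))$ for $k\le d-1$. This proves (5.4).

In the metric $\xi\|F-\tilde F\|$, a group has bounded diameter and ε-entropy $O(\varepsilon^{-d/\gamma})$, and $d/\gamma<2$. Let N be the number of relevant Q in R. Apply Hoeffding's inequality and Dudley's chaining argument, stopped at the distance $\xi\ell^\gamma$ (Dudley (1999)). Simultaneously for all cubes and groups,
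$$\Big|\sum_{Q\in R}X_Q(F)\Big|\lessapprox w_{j'}hY(v)\big(\sqrt N+\xi\ell^\gamma N\big).$$
By Lemma 5.2, $N\lessapprox h^{d-1}\ell/w_{j'}\lessapprox(h/\ell)^{d-1}$. Since $\xi\ell^\gamma=(\ell/h)^\gamma$ and $\gamma>d-1$, the second term is $\lessapprox1$.

*Step 3. Summation.* By Lemma 5.1, a given F uses each v for $\lessapprox1$ cubes. By (5.3) the total is therefore
$$\lessapprox\frac{E_j}{E_{j'}}\,h\,(w_{j'}h^{d-1}\ell)^{1/2}\lessapprox E_jE_{j'}^{-1/2}\,\xi^{-(d+1)/2}\lessapprox b^{-m\beta}.$$
The last inequality is (2.3). //

PROOF OF THEOREM 5.1. Put $\xi=b^m$ and $\delta=\xi^{-\beta}$, so that $\delta\le1/\xi$. By Lemma 5.3, $\mu_m$ has error $\lessapprox\delta$. It remains to treat the final independent displacements.

We may run the preceding argument with a larger M, so that it covers the sets $\{G>\pm C/\xi\}$. It follows that $\lessapprox n/\xi$ vertices of level m lie within O(1/ξ) of S. For $w\le1/\xi$, the expected number of nodes within O(w) of S is therefore $\lessapprox nw$.

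For each dyadic $w\in[\delta,1/\xi]$ choose a family of $\exp(O(w^{-(d-1)y}))$ sets of the class, such that every set of the class agrees with one of them except within distance w of its boundary. Such a family exists by the entropy bound for $C^\gamma$ graphs (Dudley (1999)).

Apply Bernstein's inequality to three collections: the sets of the coarsest family, the differences of consecutive approximations, and the O(δ)-neighborhoods of the boundaries in the finest family. With positive probability, n times the additional error is, uniformly in F,
$$\lessapprox n\delta+\sum_w\Big(\big(nw^{1-(d-1)y}\big)^{1/2}+w^{-(d-1)y}\Big).$$
By (2.3), $n=b^{O(1)}\xi^{2\beta-1+(d-1)y}$. The first summand is largest at w = 1/ξ, where it is $\lessapprox n\delta$. The second is largest at w = δ, where it is $\lessapprox n\delta$ because $(\beta-1)(1-(d-1)y)\ge0$. //

## 6. Complements.

The exact exponent remains undetermined when d is not within 1 of a power of 2, the first cases being d = 6 and d = 10. There we prove only Theorem 2.1(a), (c) and (d), together with the bounds of Theorem 4.1. In no dimension do we identify the factor $n^{o(1)}$, and the nodes of Section 5 depend on γ.

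The lower bounds concern linear rules with nodes fixed in advance. They also use the fact that the jump may face in any direction. In the additive model $\operatorname{sgn}(f(t)+x)$ of Karr and Serfling, with f smooth, the x-axis is known to be transversal to the jump. Our lower bounds do not apply to that subclass, for which nodes can be placed along lines in the known direction.

Theorem 2.1(d) shows that, for $d\ge4$, no equal-weight rule with nodes separated on the scale $n^{-1/d}$ can be optimal, however its nodes are arranged. The function z describes what our construction does instead. At the scale $b^{-mx}$ its nodes occupy a fraction of about $b^{-mz(x)}$ of the torus, so their local dimension falls through the values $d-\sigma_1,\dots,d-\sigma_J$. By (2.3), all scales with $\vartheta\le x\le1$ contribute equally to the error bound.
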